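\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\e}{{\mathbb{E}}}
\newcommand{\pr}{{\mathbb{P}}}
\newcommand{\ind}{{\mathbf{1}}}
\allowdisplaybreaks

\begin{document}

\title{An Elementary Proof of the\\ Rate-Distortion-Deception Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akkoc, Liyanaarachchi, Ulukus and Yener determined the smallest variable-length rate at which an i.i.d.~source can be compressed, with unlimited common randomness, when the reconstruction must be close to the source in distortion and close to a target in distribution. Their proof rests on the strong functional representation lemma. We prove the same theorem, for general alphabets and including the boundary of the feasible region, without that lemma or any other coding theorem. The encoder draws one random threshold and points to the first codeword of an i.i.d.~codebook whose likelihood ratio exceeds it. The analysis of this code consists of a geometric waiting time and three applications of Jensen's inequality.
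\end{abstract}

\section{Introduction}
Rate-distortion theory \cite{shannon} asks how few bits suffice to describe a source within a given average distortion. Blau and Michaeli \cite{blau} added a \emph{perception} constraint, under which the reconstruction must also be distributed nearly like the source. Reference \cite{theis_wagner} proves the corresponding coding theorem with unlimited common randomness, and \cite{chen} studies when this randomness can be removed. Recently, Akkoc, Liyanaarachchi, Ulukus and Yener \cite{rdd} replaced the source distribution in this constraint by an arbitrary target and called the new constraint \emph{deception}. Their main theorem states that a single-letter rate-distortion-deception (RDD) function gives the optimal rate.

The difficult half of this theorem is achievability. Slack is allowed in the rate but not in the two constraints, and on the boundary of the feasible region a test channel may have no slack to offer. Both \cite{theis_wagner} and \cite{rdd} therefore reproduce the test channel exactly. They do so by citing the strong functional representation lemma (SFRL) of Li and El Gamal \cite{sfrl}, and the work of the proof is done inside that lemma.

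Several proofs of the SFRL and of its relatives are known. Reference \cite{sfrl} selects a point of a marked Poisson process by a minimization over the whole process, and \cite{pml,pointwise} streamline the analysis of the selected index. The recent sharp bounds in \cite{li_optimal,functional} use the same process, together with the Mecke equation or Campbell's formula. Greedy rejection sampling \cite{harsha,agrs} needs no Poisson process, but its acceptance probabilities are defined by a recursion, which must be analyzed both for termination and for rate. Reference \cite{ringtoss} uses ordinary rejection sampling and assumes a bounded likelihood ratio; its extension in \cite{functional} still excludes the additive Gaussian channel. Reference \cite{sriramu} applies rejection sampling in two stages, first to a quantized log-likelihood ratio and then to the output.

These works aim at the lower-order terms of the rate, which play no role in the RDD theorem. In this paper, we show that a plainer code is enough. The encoder draws a single threshold and sends the index of the first codeword whose likelihood ratio with the source block exceeds it. The threshold is drawn so that \emph{its density at $t$ equals the probability that a codeword exceeds $t$}. This probability then cancels twice.
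\begin{itemize}
\item \emph{Exactness:} It cancels the normalizing constant in the law of the selected codeword. Hence, the output follows the test channel exactly.
\item \emph{Rate:} It cancels the mean waiting time. Hence, on a logarithmic scale, the index is on average not much larger than the threshold, which lies below the likelihood ratio of the output.
\end{itemize}

The ingredients have a history. Writing a density as a mixture over its superlevel sets is the idea of slice sampling \cite{neal}. It is used for quantization in \cite{hegazy}, and \cite{ling} combines it with rejection sampling to simulate additive noise channels. That scheme and the one in \cite{sriramu} are the closest to ours. In \cite{ling}, the level is independent of the input and is used by the decoder, whereas our threshold depends on the input and is never communicated. Its density is the width function of \cite{goc}, where it serves to analyze other samplers. Comparison with a power law is applied to the index in \cite{sfrl} and to a level variable in \cite{li_optimal}. We have not found the present code, or its analysis through the two cancellations, in the literature.

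Our contribution is thus a new proof of the theorem of \cite{rdd}, in the same setting of i.i.d.~sources, variable-length codes and unlimited common randomness. It involves no point process, recursion, typicality or truncation, and no bound on the likelihood ratio or the distortion. For the converse, the textbook time-sharing argument replaces the three preparatory lemmas of \cite{rdd}. We also illustrate the code on two sources.

\section{Problem Formulation}
The source letters $X_1,X_2,\ldots$ are i.i.d.~with law $P_X$ on $\mathcal{X}$, and the target is a law $P_Y$ on the reconstruction alphabet $\mathcal{Y}$. The alphabets are arbitrary measurable spaces, all maps are measurable, and $d\geq 0$ is a distortion measure on $\mathcal{X}\times\mathcal{Y}$. The numbers $R$, $D$ and $P$ are real, and information is measured in nats. The following definition is that of \cite{rdd}.

\begin{definition}
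We call $(R,D,P)$ achievable if, for each $\epsilon>0$, one can find a blocklength $n$, common randomness $U$ independent of $X^n$, a message $K=f(X^n,U)\in\mathbb{N}_0$ and a reconstruction $\hat{X}^n=g(K,U)\in\mathcal{Y}^n$ with
\begin{align}
    \frac1n\sum_{i=1}^n\e[d(X_i,\hat{X}_i)]&\leq D,\label{eqn:dist}\\
    \frac1n\sum_{i=1}^n D_{KL}(P_{\hat{X}_i}\|P_Y)&\leq P,\label{eqn:dec}\\
    \frac1n H(K|U)&<R+\epsilon.\label{eqn:rate}
\end{align}
\end{definition}

Let $S_{D,P}$ be the set of test channels $p_{\hat{X}|X}$ from $\mathcal{X}$ to $\mathcal{Y}$ that satisfy $\e[d(X,\hat{X})]\leq D$ and $D_{KL}(P_{\hat{X}}\|P_Y)\leq P$ when $X\sim P_X$. If this set is nonempty, the RDD function is
\begin{align}
    R_Y(D,P)=\inf_{p_{\hat{X}|X}\in S_{D,P}} I(X;\hat{X}).
\end{align}

We describe the code for any pair $(X,\hat{X})$ with $I(X;\hat{X})<\infty$; in the proof of the theorem, this will be a pair of blocks. Let $Q$ be the law of $\hat{X}$. Since the mutual information is finite, the joint law has a finite density $r(x,y)$ with respect to $P_X\times Q$, which we call the likelihood ratio. For $t>0$, put
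\begin{align}
    w_x(t)=Q\{y: r(x,y)>t\}.
\end{align}
By Tonelli's theorem, for $P_X$-almost every $x$,
\begin{align}
    \int_0^\infty w_x(t)\,dt=\int r(x,y)\,Q(dy)=1.
\end{align}
We reset $r(x,\cdot)=1$ on the exceptional null set, so that every $w_x$ is a probability density on $(0,\infty)$.

The common randomness is $U=(V,C_1,C_2,\ldots)$, where $V$ is uniform on $(0,1)$, each codeword $C_k$ has law $Q$, and $X,V,C_1,C_2,\ldots$ are independent. The code has three steps.
\begin{enumerate}
\item The encoder draws a threshold $T$ with density $w_X$, by taking the least $T$ with $\int_0^T w_X(t)\,dt\geq V$.
\item It sends $K=\min\{k\geq1: r(X,C_k)>T\}$.
\item The decoder outputs $C_K$.
\end{enumerate}
If no codeword exceeds the threshold, we set $K=1$. This event will be seen to have probability zero.

\begin{lemma}\label{lem:code}
Suppose that $I=I(X;\hat{X})<\infty$. Then, $(X,C_K)$ has the same law as $(X,\hat{X})$, and for every $a>1$,
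\begin{align}
    H(K)\leq a^2(I+\ln2)+(a+1)\ln\zeta(a),\label{eqn:bound}
\end{align}
where $\zeta(a)=\sum_{k\geq1}k^{-a}<\infty$.
\end{lemma}

Lemma~\ref{lem:code} is proved in Appendix~\ref{appen:code}. Over a long block, the additive constants in \eqref{eqn:bound} are negligible and $a$ can be taken close to $1$. This gives the direct half of the following theorem.

\begin{theorem}[{\cite[Theorem~1]{rdd}}]\label{thrm:main}
In the setting above, $(R,D,P)$ is achievable exactly when $S_{D,P}$ is nonempty and $R\geq R_Y(D,P)$.
\end{theorem}

Both halves are proved in Appendix~\ref{appen:main}. The remark and the two examples below are not used in the proofs.

\begin{remark}
Taking $a=1+1/(I+1)$ in \eqref{eqn:bound} and using $\zeta(a)\leq1+1/(a-1)$ gives $H(K)\leq I+2\ln(I+2)+5$. The SFRL has coefficient $1$ on the logarithm, so Lemma~\ref{lem:code} does not recover it. The difference is $O(n^{-1}\ln n)$ per letter and does not affect Theorem~\ref{thrm:main}. In return, two steps of the Poisson proof \cite{sfrl,pml} disappear: the mapping theorem, which identifies the law of the output, and the analysis of the points that precede the selected one. The geometric law \eqref{eqn:geom} does the work of both.
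\end{remark}

\section{Bernoulli Source}
Let $X\sim\text{Ber}(1/2)$ and $P_Y=\text{Ber}(1/4)$, with Hamming distortion, $D=1/4$ and $P=0$. The deception constraint forces $Q=P_Y$, and then $\pr(X\neq\hat{X})=1/4+2\pr(X=0,\hat{X}=1)$. Thus, $S_{D,P}$ contains a single channel, which maps $0$ to $0$ and maps $1$ to a fair bit. Neither constraint has any slack. The likelihood ratio is
\begin{align}
    r(0,0)&=4/3, & r(0,1)&=0,\nonumber\\
    r(1,0)&=2/3, & r(1,1)&=2.
\end{align}

Consider first $n=1$. If $X=0$, the encoder points to the first $0$ in the codebook. If $X=1$, the threshold has density $1$ on $(0,2/3)$ and density $1/4$ on $[2/3,2)$. Hence, the encoder accepts the first codeword with probability $2/3$, and otherwise waits for a $1$. The output is $1$ with probability $\frac23\cdot\frac14+\frac13=\frac12$, as required.

For a source block with $m$ ones, a codeword has likelihood ratio $0$ unless all of its ones lie among these $m$ positions. In that case, its ratio is $(4/3)^{n-m}(2/3)^m3^j$, where $j$ is its weight. The encoder therefore picks the first such codeword whose weight reaches a random quota.

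\section{Scalar Gaussian Source}
Let $X\sim\mathcal{N}(\mu_X,\sigma_X^2)$ and take a test channel $\hat{X}=\alpha X+b+Z$, where $Z\sim\mathcal{N}(0,\sigma_Z^2)$ is independent of $X$, and $\alpha$, $\sigma_X$ and $\sigma_Z$ are nonzero. Then, $Q=\mathcal{N}(\mu,\sigma^2)$ with $\mu=\alpha\mu_X+b$ and $\sigma^2=\alpha^2\sigma_X^2+\sigma_Z^2$. Writing $m_i=\alpha x_i+b$, we have
\begin{align}
    \ln r(x^n,y^n)=\sum_{i=1}^n\bigg[\ln\frac{\sigma}{\sigma_Z}+\frac{(y_i-\mu)^2}{2\sigma^2}-\frac{(y_i-m_i)^2}{2\sigma_Z^2}\bigg].\nonumber
\end{align}
Since $\sigma^2>\sigma_Z^2$, the nonempty superlevel sets in $y^n$ are Euclidean balls, whose common center has coordinates $(\sigma^2m_i-\sigma_Z^2\mu)/(\sigma^2-\sigma_Z^2)$. The encoder thus draws a random radius and points to the first codeword within that distance of the center. Setting $y_i=m_i$ and letting $x^n$ grow shows that $r$ is unbounded, so rejection sampling with a fixed ceiling does not apply to this example, while Lemma~\ref{lem:code} does.

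\section{Conclusion}
We proved the RDD coding theorem for i.i.d.~sources with unlimited common randomness by randomizing the threshold of an ordinary first-match encoder. Since the code reproduces the test channel exactly, the achievability argument does not depend on the form of the constraints. It applies unchanged to the per-letter constraints on the joint law considered in \cite{theis_wagner}, including perception. We leave open whether a random threshold also simplifies the problems with side information or limited common randomness.

\appendices
\section{Proof of Lemma \ref{lem:code}}\label{appen:code}
\emph{Exactness.} Since $T$ has density $w_X$ given $X$, we have $w_X(T)>0$ almost surely. Condition on $X=x$ and $T=t$, and write $w=w_x(t)>0$. The codebook is independent of $(X,T)$, so the codewords exceed the threshold independently, each with probability $w$. The search therefore ends almost surely, and
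\begin{align}
    &\pr(K=k,\,C_K\in dy\mid x,t)\nonumber\\
    &\qquad=(1-w)^{k-1}\,\ind\{r(x,y)>t\}\,Q(dy).\label{eqn:geom}
\end{align}
Thus, given $(x,t)$, the index $K$ has mean $1/w$, and $C_K$ has law $\ind\{r(x,y)>t\}Q(dy)/w$. Multiplying this law by the density $w$ of $T$, we find that $(X,C_K,T)$ has law
\begin{align}
    \ind\{0<t<r(x,y)\}\,P_X(dx)\,Q(dy)\,dt.\label{eqn:joint}
\end{align}
(The pairs $(x,t)$ with $w_x(t)=0$ carry no mass in \eqref{eqn:joint} either.) Integrating out $t$ leaves $r(x,y)P_X(dx)Q(dy)$, which is the law of $(X,\hat{X})$.

\emph{Rate.} Let $L=r(X,C_K)$, $N=\lceil T\rceil\geq1$ and $p(k)=\pr(K=k)$. By exactness, $\ln L$ is integrable with mean $I$. We have
\begin{align}
    \e\left[\frac{N}{L}\right]&\leq\int(r+1)\,d(P_X\times Q)=2,\label{eqn:m1}\\
    \e\left[\frac{K}{N^{a}}\right]&=\e\left[\frac{\lceil T\rceil^{-a}}{w_X(T)}\right]\leq\int_0^\infty\lceil t\rceil^{-a}\,dt=\zeta(a),\label{eqn:m2}\\
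    \e\left[\frac{K^{-a}}{p(K)}\right]&\leq\sum_{k\geq1}k^{-a}=\zeta(a).\label{eqn:m3}
\end{align}
In each line, a density cancels against itself: $r$ in \eqref{eqn:m1}, $w_X$ in \eqref{eqn:m2} and $p$ in \eqref{eqn:m3}. In addition, \eqref{eqn:m1} uses $N\leq L+1$, which holds because $T<L$, and \eqref{eqn:m2} uses $\e[K|X,T]=1/w_X(T)$. Jensen's inequality $\e[\ln W]\leq\ln\e[W]$ turns the three lines into
\begin{align}
    \e[\ln N]&\leq I+\ln2,\label{eqn:j1}\\
    \e[\ln K]&\leq a\,\e[\ln N]+\ln\zeta(a),\label{eqn:j2}\\
    H(K)&\leq a\,\e[\ln K]+\ln\zeta(a).\label{eqn:j3}
\end{align}
The expectations moved to the right in \eqref{eqn:j2} and \eqref{eqn:j3} are nonnegative, and each is finite by the preceding line. Substituting each line into the next gives \eqref{eqn:bound}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thrm:main}}\label{appen:main}
\emph{Converse.} Let $(R,D,P)$ be achievable, fix $\epsilon>0$, and take a code satisfying \eqref{eqn:dist}--\eqref{eqn:rate}. Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of $(X^n,U)$. The letter $X_J$ has law $P_X$ and is independent of the triple formed by $J$, $U$ and the other $n-1$ letters. Averaging over this triple defines a channel from $X_J$ to $\hat{X}_J$. Its distortion is at most $D$ by \eqref{eqn:dist}. Its output law $\frac1n\sum_iP_{\hat{X}_i}$ has divergence at most $P$ from $P_Y$, by \eqref{eqn:dec} and the convexity of $D_{KL}$. Hence, this channel lies in $S_{D,P}$, which is therefore nonempty, and
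\begin{align}
    nR_Y(D,P)&\leq nI(X_J;\hat{X}_J,J)=\sum_{i=1}^nI(X_i;\hat{X}_i)\label{eqn:c1}\\
    &\leq I(X^n;\hat{X}^n)\label{eqn:c2}\\
    &\leq I(X^n;K,U)\label{eqn:c3}\\
    &=H(K|U)<n(R+\epsilon).\label{eqn:c4}
\end{align}
Here, \eqref{eqn:c1} uses the independence of $X_J$ and $J$, \eqref{eqn:c2} uses the independence of the source letters, and \eqref{eqn:c3} is data processing. The equality in \eqref{eqn:c4} holds because $U$ is independent of $X^n$ and $K$ is a function of $(X^n,U)$.\footnote{These standard steps need no assumption on the alphabets. Mutual information is the supremum of its values over finite quantizations \cite{pinsker}, so \eqref{eqn:c2} follows from the finite case. For \eqref{eqn:c4}, the density of $(X^n,K,U)$ with respect to $P_{X^n}\times P_{K,U}$ is $\ind\{k=f(x^n,u)\}/\pr(f(X^n,u)=k)$.} Letting $\epsilon\to0$ gives $R\geq R_Y(D,P)$.

\emph{Achievability.} Let $S_{D,P}\neq\emptyset$ and $R\geq R_Y(D,P)$, and fix $\epsilon>0$. Choose a channel in $S_{D,P}$ with $I=I(X;\hat{X})<R+\epsilon$, and then choose $a>1$ with $a^2I<R+\epsilon$. Apply Lemma~\ref{lem:code} to the block of $n$ independent copies of $(X,\hat{X})$, whose mutual information is $nI$. Under the resulting code, every pair $(X_i,\hat{X}_i)$ has the law of $(X,\hat{X})$, so \eqref{eqn:dist} and \eqref{eqn:dec} hold for every $n$. Since $H(K|U)\leq H(K)$,
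\begin{align}
    \frac1nH(K|U)\leq a^2I+\frac{a^2\ln2+(a+1)\ln\zeta(a)}{n},
\end{align}
which is less than $R+\epsilon$ for large $n$. This is \eqref{eqn:rate}. \hfill$\blacksquare$

\end{document}
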